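# Polynomial-time neuron pruning of random ReLU networks to exponential accuracy, without skip connections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a plain fully connected ReLU network with random weights can be turned into a uniform $\varepsilon$-approximation of any given norm-bounded target network by deleting neurons. Both the size of the random network and the time needed to find the deletions are polynomial in the size of the target and in $\log(1/\varepsilon)$. The weights may follow any symmetric sub-Gaussian law, including random signs. This proves the strong lottery ticket hypothesis for neuron pruning in deep networks, in an algorithmic form. No subset sum problem is solved, and each layer is tuned only to inverse-polynomial accuracy. The pruned network removes the resulting errors itself, by running sign descent with exponentially decaying steps.

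## 1. Introduction

Pruning reduces the cost of a neural network by removing parts of it. The strong lottery ticket hypothesis asserts that pruning can even replace training: a large enough random network should contain a subnetwork close to any given smaller network [14]. The accuracy of such a subnetwork matters, because errors accumulate across layers. So does its shape, because standard hardware benefits from smaller dense matrices and gains little from scattered zeros. This leads to the question of whether accurate subnetworks can be obtained, efficiently, by removing whole neurons.

### 1.1 Strong lottery tickets and their accuracy

Malach et al. [14] proved the hypothesis for the removal of individual weights, with width polynomial in $1/\varepsilon$. The dependence was later reduced to $\log(1/\varepsilon)$ [16, 17].

The results for removing neurons have been mostly negative. With one hidden layer, neuron pruning is no stronger than a random features model [14]. Ferré et al. [5] showed that a bias-free network with one hidden layer needs width $\Omega(1/\varepsilon)$ to approximate a single neuron. They read this as evidence against neuron pruning in deep networks, and describe its expressive power as largely open. Finding strong tickets efficiently is a further open direction [15].

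### 1.2 On pruning models

In *weight pruning*, any connection may be deleted. Signals can then be isolated from one another, and the target weights can be approximated one at a time.

In *block pruning* [3], connections are deleted in prescribed groups. Some signals can still be isolated.

In *neuron pruning* (this work), only whole hidden neurons are deleted. Consecutive layers remain fully connected, so every signal leaks into every other. Matching one weight matrix to accuracy $\varepsilon$ becomes a high-dimensional subset sum problem. Even for the related scalar problem of partitioning $n$ random numbers, the best known polynomial-time accuracy is $2^{-\Theta(\log^2 n)}$ [11], and there is evidence that one cannot do much better [20].

### 1.3 Contribution summary

The following is an informal version of Theorem 2.

**Theorem 1.** *Let $f$ be a ReLU network of width $m$ and depth $L$ whose weight matrices have spectral norm at most one. Consider a fully connected random ReLU network of depth $O(L+\log^2(m/\varepsilon))$, with suitable widths polynomial in $m$ and $\log(L/\varepsilon)$. In time polynomial in $m$, $L$ and $\log(1/\varepsilon)$, one can delete neurons so that, with high probability, the remaining network $g$ satisfies*
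$$\sup_{\|x\|_2\le1}\|g(x)-f(x)\|_2\le\varepsilon .$$

The network has no skip connections. No retained weight is changed and the output is not rescaled. We also show that the mask of a single hidden layer can carry all the dependence on $f$ (Corollary 3), and that for random signs the depth must grow with $1/\varepsilon$ (Proposition 4).

### 1.4 Related works

Pensia et al. [17] obtain logarithmic overparameterization for weight pruning from scalar subset sums. Known algorithms solve these in time polynomial in $1/\varepsilon$. Orseau et al. [16] use a greedy expansion, but draw the weights from a special hyperbolic law. Sreenivasan et al. [19] treat random signs using additional depth. All three delete individual weights.

The closest positive result is due to da Cunha, d'Amore and Natale [3]. They obtain polylogarithmic dependence on $1/\varepsilon$ for Gaussian convolutional networks. They use block masks in addition to filter removal, and their second-moment argument gives no efficient algorithm. Williams et al. [23] prove qualitative universal approximation results for learned masks and biases.

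To our knowledge, no published result achieves size polynomial in $m$, $L$ and $\log(1/\varepsilon)$ by neuron pruning alone, even without a bound on the running time. Our theorem is consistent with [5, 14], whose lower bounds concern one hidden layer.

### 1.5 Exponentially decaying steps and phase codes

Our starting point is the SGD-exp method of Jeong, Needell and Rebrova [9]. They recover a vector to exponential accuracy from unreliable signs by taking steps of size $\lambda^{-t}$. Their proof shows that the rescaled error $\lambda^t(x-x_t)$ stays bounded. We treat the layers of a roughly pruned network as the source of unreliable signs, and run the iteration inside the network.

Several other known ideas enter the construction:

- Representing $x$ by the phases $e^{\mathrm i2^\ell x}$ comes from phase estimation [12].
- Tolerance of imperfect comparisons is the principle of beta-encoders [4].
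- Correcting known analog errors digitally is standard in converter design [10].
- Our perturbation estimates are in the spirit of the structural stability of expanding maps [18].
- Shifted copies of a quantizer are used for uniform approximation in [13].

### 1.6 Organization

Section 2 states the model and results. Section 3 gives the drift lemma and the facts about circuits that we use. Section 4 shows what pruning achieves at inverse-polynomial accuracy. Section 5 amplifies this to exponential accuracy and proves the main results. Section 6 lists the remaining questions.

## 2. Main results

Write $\sigma(u)=\max\{u,0\}$. For a real or complex vector, $\|\cdot\|$ is the largest modulus of an entry, and $\operatorname{Lip}$ refers to this norm. Scalar functions and products of vectors act entrywise. Constants $C,c>0$ may change from line to line and depend only on the weight law.

### 2.1 The random network

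A *block* with input dimension $k$, hidden width $n$ and output dimension $k'$ is the map
$$
B(h)=\frac1{\sqrt n}\Big(b'+\sum_{j=1}^n\chi_j\,v_j\,\sigma\Big(\frac{\langle w_j,h\rangle+b_j}{\sqrt k}\Big)\Big).\tag{1}
$$
Here $w_j\in\mathbb R^k$, $b_j\in\mathbb R$ and $v_j,b'\in\mathbb R^{k'}$. The *mask* $\chi_j\in\{0,1\}$ records whether neuron $j$ is kept. The pruned network is
$$g_\chi=B_J\circ\sigma\circ B_{J-1}\circ\cdots\circ\sigma\circ B_1 .$$
With all masks equal to one, this is an ordinary fully connected network with $2J$ layers and fan-in scaling.

**Assumption 1 (Weight model).** All entries of all $w_j,b_j,v_j,b'$ are independent with a common law $\mu$. This law is symmetric and sub-Gaussian, and $\kappa:=\mathbb E_{\xi\sim\mu}|\xi|>0$.

This covers Gaussian weights, random signs, and the uniform law on $[-1,1]$, which gives the default initialization of linear layers in PyTorch.

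### 2.2 The targets

Let $\mathcal F_{m,L}$ consist of the maps
$$f(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)),\qquad W_l\in\mathbb R^{m\times m},\quad\|W_l\|_{\rm op}\le1 .$$
Rectangular layers are covered by padding with zeros.

The algorithm is given the weights of $f$, the random weights, and $\kappa$. Real numbers are accessed through their signs and binary expansions, and running time counts bit operations.

### 2.3 The pruning method and main theorems

Every block is pruned by the same rule. Suppose we want the block to imitate an affine map $A$. Put $g_j=(w_j,b_j)$ and $\bar h=(h,1)$, and define the matrix $M$ by $M\bar h=A(h)-b'/\sqrt n$. Let $N=\lceil n^{3/4}\rceil$. Delete all neurons $j>N$, and keep each $j\le N$ independently with probability
$$
\frac12\Big(1+\theta\,\operatorname{sign}(v_j)^\top M\operatorname{sign}(g_j)\Big),\qquad \theta=\frac{4\sqrt{nk}}{\kappa^2N}.\tag{2}
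$$
The work lies in choosing the maps $A$, which we do in Section 5.

**Theorem 2.** *Let $\mu$ satisfy Assumption 1, let $m,L\ge1$, and let $\varepsilon,\delta\in(0,1/2)$. There is an explicit architecture, depending only on these parameters, with*
$$J\le C\big(L+\log^2(m/\varepsilon)\big)$$
*blocks and all widths at most*
$$W=\Big(Cm\log\frac{L}{\varepsilon\delta}\Big)^{C},$$
*for which the following holds. Given any $f\in\mathcal F_{m,L}$, a randomized algorithm computes masks $\chi$ in time $LW^C$ such that*
$$\sup_{\|x\|_2\le1}\|g_\chi(x)-f(x)\|_2\le\varepsilon$$
*with probability at least $1-\delta$ over the random weights and the algorithm's coins.*

**Corollary 3.** *If $W$ is replaced by $(CmL\log\frac1{\varepsilon\delta})^C$, then Theorem 2 holds with the masks of all hidden layers but one computed without knowledge of $f$.*

**Proposition 4.** *Consider a fully connected ReLU network from $\mathbb R^m$ to $\mathbb R^m$ with $\Delta$ layers, all widths at most $n$, weights $\pm1/\sqrt{\text{fan-in}}$, and arbitrary biases. If every $f\in\mathcal F_{m,L}$ can be $\varepsilon$-approximated on the unit ball by deleting weights or neurons, then*
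$$\Delta\ge\frac{2\log(1/(4\varepsilon))}{3\log(n+1)} .$$

**Remark 1 (On the depth).** Fix $m$, $L$ and $\delta$. At the widths of Theorem 2, Proposition 4 requires depth $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. Thus a theorem covering all laws in Assumption 1 needs growing depth. A roughly quadratic gap remains.

**Remark 2 (On the architecture).** Wide and narrow layers alternate, as in [3, 17], and the middle blocks are wider than the outer ones. The proof uses the biases. The polynomial $W$ has large degree, and we have not optimized it.

The idea of the proof is to divide the network into three parts. An *encoder* expands small differences between inputs into large differences between phases. A *decoder* contracts errors in a list of phases exponentially. After pruning, both have systematic errors far larger than $\varepsilon$, but these errors are known. A *core* between them inverts both errors by sign descent and evaluates $f$. The core is digital, and its input and output need only constant accuracy. Its own pruning errors are therefore harmless.

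## 3. Background on drift analysis and threshold circuits

Let $X=[-r,r]^m$ with $r\le3/2$, and let $\Pi_X$ be coordinatewise clipping to $X$. We use the following form of SGD-exp:
$$
x_0=0,\qquad x_{t+1}=\Pi_X(x_t+\gamma_ts_t),\qquad\gamma_t=\tfrac12\big(\tfrac34\big)^t,\qquad s_t\in\{-1,0,1\}^m.\tag{3}
$$
In [9], signs are corrupted at random times, and the rescaled error is controlled by Hajek's drift theorem [7]. Our signs may be wrong whenever the residual is small compared with the step. The same rescaling then gives a deterministic bound.

**Lemma 5.** *Let $x\in X$. Suppose that the following holds for every $t<t_*$.*

> **(S)** *If $\|x-x_t\|\le3\gamma_t$, then $s_t$ agrees with $\operatorname{sign}(x-x_t)$ in every coordinate where $|x-x_t|>\gamma_t$.*

*Then $\|x-x_{t_*}\|\le3\gamma_{t_*}$.*

*Proof.* Put $u_t=(x-x_t)/\gamma_t$, so that $\|u_0\|\le3$. Suppose $\|u_t\|\le3$. Clipping does not increase the error in any coordinate. If $|u_{t,a}|>1$, then (S) gives $|u_{t+1,a}|\le\frac43(|u_{t,a}|-1)\le\frac83$. Otherwise $|u_{t+1,a}|\le\frac43(1+1)=\frac83$. The claim follows by induction. ∎

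A *threshold gate* maps bits $\beta_l$ to $\mathbf 1\{\sum_la_l\beta_l\ge\vartheta\}$, where $a_l$ and $\vartheta$ are integers. Our circuits are layered. We say that a circuit has *width* $S$ if each layer has at most $S$ gates and each gate satisfies $\sum_l|a_l|+|\vartheta|\le S$. Gates without inputs supply hard-wired bits.

**Fact 6** ([2, 8, 22]). *The sum of $N$ integers of $b$ bits, and the product and comparison of two such integers, are computed by threshold circuits of constant depth and width $\operatorname{poly}(N,b)$. These circuits can be constructed in polynomial time.*

In particular, one layer of a ReLU network can be evaluated in fixed-point arithmetic in constant depth.

## 4. Pruning analysis at polynomial accuracy

### 4.1 Initial reductions

A map $B$ is an *$\eta$-copy* of an affine map $A$ if
$$\|B(0)-A(0)\|\le\eta\quad\text{and}\quad\operatorname{Lip}(B-A)\le\eta .$$
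In that case $\|B(h)-A(h)\|\le\eta(1+\|h\|)$ for all $h$.

A *design* of length $J$ is a network $A_J\circ\sigma\circ\cdots\circ\sigma\circ A_1$ whose affine maps we choose freely. It has *size* $p$ if all its dimensions, and the absolute values of all its coefficients, are at most $p$. An $\eta$-copy of a design is obtained by replacing each affine map by an $\eta$-copy.

**Lemma 7.** *Let $A$ be an affine map of size $p$, independent of the weights of the block (1), and let $\eta,\delta\in(0,1)$. If $n\ge(Cp\eta^{-1}\log(2/\delta))^C$, then rule (2) produces an $\eta$-copy of $A$ with probability at least $1-\delta$.*

*Proof.* Condition on $b'$. Except with probability $2pe^{-cn}$, we have $\|b'\|\le\sqrt n$. Then $\theta\sum_{a,b}|M_{ab}|\le Cp^4n^{-1/4}\le1$, so (2) is a probability. Since $\sigma(u)=(u+|u|)/2$,
$$
B(h)-A(h)=\Big(\frac1{2\sqrt{nk}}\sum_{j\le N}\chi_jv_jg_j^\top-M\Big)\bar h+\frac1{2\sqrt{nk}}\sum_{j\le N}\chi_jv_j|\langle g_j,\bar h\rangle| .\tag{4}
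$$
Put $\tau=C(p\log n+\log(2/\delta))$. Our assumption on $n$ ensures $\tau\le N$. We use the Bernstein and sub-Gaussian Hoeffding inequalities [21, Theorems 2.8.1 and 2.6.3].

*The linear term.* Symmetry and independence give $\mathbb E[v_j\operatorname{sign}(v_j)^\top]=\kappa I$, and the same holds for $g_j$. Hence $\mathbb E[\chi_jv_jg_j^\top]=\theta\kappa^2M/2$, and the matrix in parentheses in (4) has mean zero. The entries of $\chi_jv_jg_j^\top$ are sub-exponential. Each entry of their sum is therefore within $C\sqrt{N\tau}$ of its mean, except with probability $2e^{-\tau}$.

*The remaining term.* Condition on the unordered pairs $\{g_j,-g_j\}$, and choose representatives $g_j^\circ$. Averaging (2) over the sign of $g_j$ gives $1/2$. So the vectors $\chi_jv_j$ are conditionally independent and centered, with sub-Gaussian entries.

The hyperplanes $\langle g_j^\circ,\bar h\rangle=0$ cut $\mathbb R^{k+1}$ into at most $(N+1)^{k+1}$ cells. On each cell the last sum in (4) is linear, with matrix $\sum_j\pm\chi_jv_j(g_j^\circ)^\top$ for signs determined by the cell. Except with probability $(k+1)e^{-cN}$, we have $\sum_j(g^\circ_{j,b})^2\le CN$ for every coordinate $b$. In that case each entry of each cell's matrix is at most $C\sqrt{N\tau}$ in absolute value, except with probability $2e^{-\tau}$.

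Take a union bound over entries and cells. The right side of (4) is a continuous piecewise linear function of $\bar h\in\mathbb R^{k+1}$ that vanishes at the origin. Its Lipschitz constant is at most
$$Cp\sqrt{N\tau/n}\le Cp\sqrt\tau\,n^{-1/8}\le\eta .$$
Restricting to $\bar h=(h,1)$ gives both required bounds. ∎

It suffices to compute the probabilities (2) to accuracy $\delta/n$, at the cost of another $\delta$ in failure probability. So the rule runs in polynomial time.

We will build a design by chaining shorter designs, which we call *modules*. The real coordinates passed between modules will always lie in $[-2,2]$. We add $3$ to each output of a module and subtract it at the next input, so the intervening ReLU acts as the identity. An $\eta$-copy of the chain is then a composition of $4\eta$-copies of the modules. We suppress these shifts from now on.

### 4.2 Modules for smooth maps

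Call $F:\mathbb R^q\to\mathbb R^{q'}$ *simple* if each output coordinate is a sum of at most $C$ terms $\psi(\langle a,z\rangle)$, where $\|a\|_1\le1$ and $|\psi|,|\psi'|,|\psi''|\le C$ on $[-3,3]$. Every polynomial is a linear combination of powers of linear forms. So a fixed polynomial in boundedly many coordinates is an admissible output coordinate.

**Lemma 8.** *For a simple $F$ and $\omega\in(0,1)$, there is a design of length two and size $C(q+q')/\omega$ such that every $c\omega$-copy $\widehat F$ satisfies*
$$\sup\|\widehat F-F\|\le\omega,\qquad\operatorname{Lip}(\widehat F-F)\le\omega\qquad\text{on }[-2,2]^q.\tag{5}$$

*Proof.* Interpolate each $\psi$ linearly at the knots $u_j=-3+j/K$:
$$\psi_K(u)=\psi(-3)+\sum_{j=0}^{6K-1}\beta_j\sigma(u-u_j).$$
Here $|\beta_0|\le C$ and $|\beta_j|\le C/K$ for $j\ge1$. The values and slopes of $\psi_K$ are within $C/K$ of those of $\psi$. The design has one hidden neuron for each term of each such sum.

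Let $u=\langle a,z\rangle\in[-2,2]$. In an $\eta$-copy, neuron $j$ computes $\sigma(u-u_j+e_j(z))$, where $|e_j|\le3\eta$ and $\operatorname{Lip}(e_j)\le\eta$. This changes the sum by at most $C\eta$.

Along a segment traversed at unit speed, the derivative of this neuron is almost everywhere
$$\mathbf 1\{u-u_j+e_j>0\}\,(u'+e_j').$$
If $6\eta<1/K$, the indicator differs from $\mathbf 1\{u>u_j\}$ for at most one $j$, and never for $j=0$. So the derivative of the sum is within $C/K+C\eta$ of $\psi'(u)u'$.

The hidden vector is bounded by $6$ and is $2$-Lipschitz. The error in the second affine map therefore adds at most $C\eta$ to both estimates. Take $K=\lceil C/\omega\rceil$ and $\eta=c\omega$. ∎

### 4.3 Modules for circuits

A continuous network cannot round every real input correctly. We average over shifted roundings, most of which succeed on any given input.

Fix $\alpha\le1$ that is a power of two. Our circuits read $q$ numbers, each presented as $-3+\alpha\cdot(\text{number of ones})$ in a string of $6/\alpha$ bits. They output $q'$ numbers, each presented by bits $\beta_l$ as $-1+\sum_{l\ge0}2^{-l}\beta_l$.

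**Lemma 9.** *Let $\mathcal C$ be such a circuit, with depth $\Delta$ and width $S\ge q,q'$. There are a design of length $\Delta+2$ and size $\operatorname{poly}(S/\alpha)$, and a number $\eta=1/\operatorname{poly}(S/\alpha)$, with the following property. Let $z\in[-2,2]^q$ and $z^*\in[-1,1]^{q'}$, and suppose that*
$$\|\mathcal C(\tilde z)-z^*\|\le\alpha\quad\text{for every circuit input with }\|\tilde z-z\|\le\alpha .$$
*Then every $\eta$-copy of the design maps $z$ to within $3\alpha$ of $z^*$.*

*Proof.* A *unit* is a pair of neurons whose difference is $\operatorname{clip}(u)=\sigma(u)-\sigma(u-1)$. The design consists of $K=\lceil3q/\alpha\rceil$ parallel replicas, indexed by $0\le r<K$.

The first layer of replica $r$ has units with arguments
$$u=\frac K\alpha(z_a-\vartheta_{l,r}),\qquad\vartheta_{l,r}=-3+\alpha\Big(l+\frac rK\Big),\qquad1\le a\le q,\quad0\le l<6/\alpha .$$
These supply the input bits. Each gate of $\mathcal C$ becomes a unit with argument $u=3(\sum_la_l\beta_l-\vartheta)+2$, where the $\beta_l$ are now the values of the preceding units. The last affine map reads the output of each replica and averages over replicas.

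Put $H=10(K/\alpha+S)$, and choose $\eta$ so that $\nu:=2\eta(1+H)\le\alpha/(3S)$. We claim that in any $\eta$-copy all activations are at most $H$, and each unit's value is within $\nu$ of $\operatorname{clip}(u)$. Indeed, if the inputs to a layer are bounded by $H$, then each pre-activation has error at most $\nu/2$. The unit values then lie in $[-\nu,1+\nu]$. All arguments satisfy $|u|\le\max\{5K/\alpha,6S+2\}$, which closes the induction over layers.

Call replica $r$ *good* if no $z_a$ lies in an interval $(\vartheta_{l,r},\vartheta_{l,r}+\alpha/K)$. These intervals are disjoint over all pairs $(l,r)$. Hence at most $q$ replicas are not good.

In a good replica, the first-layer values are within $\nu$ of the bits $\mathbf 1\{z_a>\vartheta_{l,r}\}$. These bits present a vector $\tilde z$ with $\|\tilde z-z\|\le\alpha$. If the inputs of a gate are within $\nu$ of the correct bits, then its argument is at least $2-3S\nu\ge1$ or at most $-1+3S\nu\le0$, according to the correct output. By induction, every unit is within $\nu$ of the corresponding bit in the computation of $\mathcal C(\tilde z)$.

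Thus a good replica's output is within $\alpha+2\nu$ of $z^*$, and every replica's output is within $3$ of $z^*$. Including the error of the last affine map, the total error is at most $\alpha+3\nu+3q/K\le3\alpha$. ∎

## 5. Pruning analysis at exponential accuracy

### 5.1 Initial reductions

Set
$$T=\lceil C_1\log(2m/\varepsilon)\rceil,\qquad\omega=c_1/T,$$
where $C_1$ is sufficiently large and $c_1$ is sufficiently small. The constants $C$ in Lemmas 10–12 do not depend on either. Complex numbers are stored as pairs of real coordinates. This changes norms by at most a factor $\sqrt2$, which we absorb when applying Lemma 8.

The *phase code* of $y\in\mathbb R^m$ is
$$P_\ell(y)=\big(e^{\mathrm iy},e^{\mathrm i2y},\dots,e^{\mathrm i2^\ell y}\big),\qquad\operatorname{Lip}(P_\ell)\le2^\ell .$$
We use two real polynomial maps,
$$Q(z)=z^2(2-|z|^2),\qquad R(z,w)=\tfrac12h(3-|h|^2)\quad\text{with }h=\tfrac12(z+w\bar z).$$
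For real $\phi$ and small complex $a,b$, direct expansion gives
$$Q\big(e^{\mathrm i\phi}(1+a)\big)=e^{2\mathrm i\phi}\big(1+2\mathrm i\operatorname{Im}a+O(|a|^2)\big),\tag{6}$$
$$R\big(e^{\mathrm i\phi}(1+a),\,e^{2\mathrm i\phi}(1+b)\big)=e^{\mathrm i\phi}\big(1+\tfrac{\mathrm i}2\operatorname{Im}b+O(|a|^2+|b|^2)\big).\tag{7}$$
So $Q$ doubles a phase. To first order, $R$ takes the square root of $w$, using $z$ only to choose the branch.

The *encoder* applies $E_0,E_1,\dots,E_{2T}$ in order, where
$$E_0(x)=e^{\mathrm ix},\qquad E_\ell(z_0,\dots,z_{\ell-1})=(z_0,\dots,z_{\ell-1},Q(z_{\ell-1})).$$
The *decoder* applies $D_T,\dots,D_1,D_0$ in order, where
$$D_\ell(z_0,\dots,z_\ell)=\big(R(z_0,z_1),\dots,R(z_{\ell-1},z_\ell)\big),\qquad D_0(z_0)=\psi(\operatorname{Im}z_0).$$
Here $\psi$ equals $\arcsin$ on $[-0.95,0.95]$ and is continued outside by its second-order Taylor polynomials at the endpoints. We have $D_\ell\circ P_\ell=P_{\ell-1}$ for $\ell\ge1$. Moreover, $D_0\circ P_0$ is the identity on $Y=[-9/8,9/8]^m$.

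All these maps are simple. Let $\widehat E_\ell$ and $\widehat D_\ell$ be arbitrary maps satisfying (5).

### 5.2 Drift estimates for the encoder and decoder

The perturbed encoder does not approximate the phase code, since its phase errors double at every level. However, its *rescaled* phases remain close to the identity in Lipschitz norm.

For $x\in[-1,1]^m$, put $Z_\ell(x)=\widehat E_\ell\circ\cdots\circ\widehat E_0(x)$, and let $\zeta_\ell(x)\in\mathbb C^m$ be its last component.

**Lemma 10.** *For $0\le\ell\le2T$, the following hold on $[-1,1]^m$.*

*(a) The entries of $\zeta_\ell$ have modulus within $2\omega$ of $1$. Component $\ell$ of $Z_{2T}$ is within $2T\omega$ of $\zeta_\ell$.*

*(b) One can write $\zeta_\ell=|\zeta_\ell|e^{\mathrm i\phi_\ell}$ with $\operatorname{Lip}(2^{-\ell}\phi_\ell-\mathrm{id})\le CT\omega$.*

*Proof.* (a) Near the unit circle, $|Q(z)|=1-(1-|z|^2)^2$. So a modulus error of $2\omega$ becomes at most $C\omega^2+\omega\le2\omega$ at the next level. Each later module changes an existing component by at most $\omega$. In particular, all states remain in the region where (5) applies.

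(b) Since the cube is convex, Lipschitz constants may be bounded locally along segments. By (6), the derivative of $Q$ has norm at most $2+C\omega$ at the points that occur. Hence
$$\operatorname{Lip}(Z_\ell)\le(1+\omega)(2+C\omega)^\ell\le2^{\ell+1}.$$
Write $\zeta_0=e^{\mathrm ix}+e_0$ and $\zeta_\ell=Q(\zeta_{\ell-1})+e_\ell$. As functions of $x$, the errors satisfy $\|e_\ell\|\le\omega$ and $\operatorname{Lip}(e_\ell)\le2^\ell\omega$. Near the unit circle, $Q$ doubles arguments exactly. We may therefore take
$$\phi_0=x+\operatorname{Arg}(1+e_0e^{-\mathrm ix}),\qquad\phi_\ell=2\phi_{\ell-1}+\operatorname{Arg}\Big(1+\frac{e_\ell}{Q(\zeta_{\ell-1})}\Big).$$
In each case the term added to $1$ has modulus at most $2\omega$ and Lipschitz constant at most $C2^\ell\omega$. Thus $\phi_0-\mathrm{id}$ and each difference $2^{-\ell}\phi_\ell-2^{-(\ell-1)}\phi_{\ell-1}$ are $C\omega$-Lipschitz. Summing proves (b). ∎

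Now put $\widehat D=\widehat D_0\circ\cdots\circ\widehat D_T$ and $\Theta=\widehat D\circ P_T$. The map $\Theta$ describes the systematic error of the decoder.

**Lemma 11.** *There is an absolute constant $\alpha_0\in(0,1/50]$ for which the following hold.*

*(a) For every $y\in Y$, the map $\widehat D$ is $C(0.7)^T$-Lipschitz on the ball of radius $\alpha_0$ about $P_T(y)$.*

*(b) On $Y$ we have $\sup\|\Theta-\mathrm{id}\|\le1/8$ and $\operatorname{Lip}(\Theta-\mathrm{id})\le1/8$.*

*(c) Every $v\in[-1,1]^m$ has a unique preimage $\Theta^{-1}(v)\in Y$, and $\Theta^{-1}$ is $\frac87$-Lipschitz.*

*Proof.* (a) Let $\ell\ge1$. By (7), the derivative $D_\ell'$ has norm at most $1/2$ at $P_\ell(y)$. Each output entry is a fixed polynomial in two input entries. So the second derivative of $D_\ell$ is bounded by $C$ near the code, independently of $\ell$ and $m$.

Choose $\alpha_0$ so that $D_\ell$ is $0.6$-Lipschitz on the $\alpha_0$-ball about $P_\ell(y)$. For $\omega\le\alpha_0/10$, the map $\widehat D_\ell$ is $0.7$-Lipschitz on this ball. It also sends the ball into the $\alpha_0$-ball about $P_{\ell-1}(y)$. Since $\widehat D_0$ is $C$-Lipschitz, (a) follows.

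(b) On input $P_T(y)$, write the state entering $\widehat D_\ell$ as $P_\ell(y)+r_\ell(y)$. Then $r_T=0$, and
$$r_{\ell-1}=D_\ell(P_\ell+r_\ell)-D_\ell(P_\ell)+(\widehat D_\ell-D_\ell)(P_\ell+r_\ell).\tag{8}$$
Thus $\|r_{\ell-1}\|\le0.6\|r_\ell\|+\omega$, and so $\|r_\ell\|\le3\omega$ for all $\ell$.

Along a segment in $Y$, the first two terms of (8) have derivative
$$D_\ell'(P_\ell+r_\ell)\,r_\ell'+\big(D_\ell'(P_\ell+r_\ell)-D_\ell'(P_\ell)\big)P_\ell'$$
almost everywhere. The last term of (8) has Lipschitz constant at most $\omega(2^\ell+\operatorname{Lip}(r_\ell))$. Therefore
$$\operatorname{Lip}(r_{\ell-1})\le(\tfrac12+C\omega)\operatorname{Lip}(r_\ell)+C2^\ell\omega .$$
The rescaled quantity $U_\ell=2^{-\ell}\operatorname{Lip}(r_\ell)$ satisfies $U_T=0$ and $U_{\ell-1}\le(1+C\omega)U_\ell+C\omega$. Hence $U_0\le CT\omega$.

For $\ell=0$, the right side of (8) equals $\Theta-\mathrm{id}$. The same computation bounds it by $C\omega$, and bounds its Lipschitz constant by $CU_0+C\omega$. Both bounds are at most $1/8$ when $c_1$ is small.

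(c) By (b), the map $y\mapsto v-(\Theta(y)-y)$ is a contraction from $Y$ to itself. Its fixed point is the required preimage. Also $\|\Theta(y)-\Theta(y')\|\ge\frac78\|y-y'\|$. ∎

These estimates let us verify condition (S) at both ends of the network. Let $t_*$ be the first $t$ with $\gamma_t\le4^{-T}$. Then $t_*\le5T$.

**Lemma 12.** *(a) Let $x\in[-1,1]^m$ and $\|\tilde z-Z_{2T}(x)\|\le1/50$. For $t<t_*$, let $\ell=\ell(t)$ be the integer with $2^\ell\gamma_t\in(1/4,1/2]$. Run (3) on $[-1,1]^m$ with*
$$s_t=\operatorname{sign}\operatorname{Im}\big(\tilde z_\ell\,\overline{\zeta_\ell(x_t)}\big),$$
*where $\zeta_\ell(x_t)$ is evaluated to accuracy $1/50$. Then $\|x_{t_*}-x\|\le3\cdot4^{-T}$.*

*(b) Let $v\in[-1,1]^m$. Run (3) on $Y$, with iterates $y_t$ and signs*
$$s_t=\operatorname{sign}(v-\Theta(y_t)),$$
*where $\Theta(y_t)$ is evaluated to accuracy $4^{-T}/2$. Then $\|y_{t_*}-\Theta^{-1}(v)\|\le3\cdot4^{-T}$.*

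*Proof.* By Lemma 5, it suffices to check (S).

(a) Since $4^{-T}<\gamma_t\le1/2$, we have $0\le\ell\le2T$. Suppose $\|x-x_t\|\le3\gamma_t$. Lemma 10(b) gives
$$\big\|\phi_\ell(x)-\phi_\ell(x_t)-2^\ell(x-x_t)\big\|\le CT\omega\le0.01 .$$
Consider a coordinate where $|x-x_t|>\gamma_t$. There the phase difference has the sign of $x-x_t$, and its absolute value lies in $[0.24,1.51]$. Its sine therefore has the correct sign and absolute value at least $0.23$.

By Lemma 10(a), the two factors defining $s_t$ are within $1/40$ of $e^{\mathrm i\phi_\ell(x)}$ and $e^{-\mathrm i\phi_\ell(x_t)}$. So the computed imaginary part differs from this sine by less than $0.06$, and its sign is correct.

(b) Put $y=\Theta^{-1}(v)$, and suppose $\|y-y_t\|\le3\gamma_t$. By Lemma 11(b), the computed value of $v-\Theta(y_t)$ differs from $y-y_t$ by at most $\frac38\gamma_t+\frac12\gamma_t<\gamma_t$. This gives (S). ∎

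### 5.3 Proof of Theorem 2

**Step 1: Prune the outer blocks.** Lemma 8 gives designs for the encoder and decoder of total length $O(T)$, size $\operatorname{poly}(m,T)$ and tolerance $c/T$. The whole network will have $J\le C(L+T^2)$ blocks.

Apply Lemma 7 to each encoder and decoder block, with failure probability $\delta/(2J)$. A hidden width $n_1=\operatorname{poly}(m,T,\log(J/\delta))$ suffices. By the sub-Gaussian tail bound, all weights of these blocks are at most $n_1$ in absolute value, except with probability $\delta/2$.

Assume that these events hold. The maps $\widehat E_\ell$ and $\widehat D_\ell$ are now fixed ReLU networks known to the algorithm, and Lemmas 10–12 apply to them.

**Step 2: Define the circuit.** Fix a power of two $\alpha\le\alpha_0/5$. On input $\tilde z$, the circuit $\mathcal C$ does the following.

1. It computes $\hat x$ by the iteration in Lemma 12(a).
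2. It evaluates $f(\hat x)$ to accuracy $4^{-T}$ and clips the result to $[-1,1]^m$, obtaining $v$.
3. It computes $\hat y$ from $v$ by the iteration in Lemma 12(b).
4. It outputs the real coordinates of $P_T(\hat y)$ to accuracy $\alpha/2$.

Let $\|x\|_2\le1$. Then $f(x)\in[-1,1]^m$, so $y^*=\Theta^{-1}(f(x))$ is defined. Suppose that the real coordinates of $\tilde z$ are within $\alpha$ of those of $Z_{2T}(x)$.

Lemma 12(a) gives $\|\hat x-x\|\le3\cdot4^{-T}$. Since $f$ is $1$-Lipschitz in the Euclidean norm, $\|v-f(x)\|\le4\sqrt m\,4^{-T}$. Lemmas 11(c) and 12(b) then give $\|\hat y-y^*\|\le8\sqrt m\,4^{-T}$. Hence
$$\|P_T(\hat y)-P_T(y^*)\|\le8\sqrt m\,2^{-T}\le\alpha/2 .$$
So the hypothesis of Lemma 9 holds with $z=Z_{2T}(x)$ and $z^*=P_T(y^*)$.

**Step 3: Bound the depth and width of the circuit.** The iterates of (3) are dyadic numbers with $O(T)$ bits, so they can be stored exactly.

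The pruned encoder and decoder have $O(T)$ layers, each of which is $\operatorname{poly}(n_1)$-Lipschitz. Fixed-point arithmetic with $O(T\log n_1)$ bits therefore evaluates them to accuracy $4^{-T}/4$. We hard-wire their rounded weights, using zeros for deleted neurons. By Fact 6, one evaluation takes depth $O(T)$.

To evaluate $\Theta(y_t)$, Lemma 11(a) shows that it suffices to know $P_T(y_t)$ to accuracy $c4^{-T}$. We obtain it from $O(T)$ terms of the Taylor series of $e^{\mathrm iy_t}$, followed by $T$ squarings, all with $O(T)$ bits. This also takes depth $O(T)$.

There are at most $10T$ descent steps, so together they take depth $O(T^2)$. Since $\|W_l\|_{\rm op}\le1$, evaluating $f$ needs $O(T+\log L)$ bits and depth $O(L)$. Values needed later are carried by identity gates.

Thus $\mathcal C$ has depth $O(L+T^2)$, independently of $n_1$, and width $S=\operatorname{poly}(n_1,m,T,\log L)$. Its wiring depends only on the parameters of the theorem. The weights and masks enter only as hard-wired bits.

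**Step 4: Prune the core.** Lemma 9 turns $\mathcal C$ into a design of length $O(L+T^2)$, size $\operatorname{poly}(S)$ and tolerance $1/\operatorname{poly}(S)$. We place it between the encoder and the decoder.

The dimensions of this design are fixed in advance. Its coefficients depend only on $f$ and the outer blocks, so they are independent of the weights of the core blocks. Apply Lemma 7 to each core block, with failure probability $\delta/(2J)$ and hidden width $n_2=\operatorname{poly}(S,\log(J/\delta))$. The circuit never simulates a core block, so the choice of $n_1$, $S$ and $n_2$ is not circular.

**Step 5: Conclude.** All the required events hold together with probability at least $1-\delta$, and none of them depends on $x$. Let $\|x\|_2\le1$. By Lemma 9, the output of the core is within $3\sqrt2\,\alpha\le\alpha_0$ of $P_T(y^*)$. Since $\widehat D(P_T(y^*))=\Theta(y^*)=f(x)$, Lemma 11(a) gives
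$$\|g_\chi(x)-f(x)\|_2\le C\sqrt m\,(0.7)^T\le\varepsilon .$$
All widths are at most $W$. The algorithm constructs the circuit and applies rule (2) once to each block, which takes time $LW^C$. ∎

### 5.4 Proofs of Corollary 3 and Proposition 4

*Proof of Corollary 3.* Supply all $O(Lm^2(T+\log L))$ bits of the rounded target weights in the first gate layer of $\mathcal C$, and carry them forward by identity gates. The width $S$ is now also polynomial in $L$. In the design of Lemma 9, these bits affect only the constant term of one affine map. Rule (2) uses only a block's own weights and its own affine map. Hence only one mask depends on $f$. ∎

*Proof of Proposition 4.* Restrict a pruned network to the inputs $(u,0,\dots,0)$ with $u\in[0,1]$, and consider its first output. Each layer multiplies the number of linear pieces by at most $n+1$. So some piece has length at least $(n+1)^{-\Delta}$.

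Every slope is an integer multiple of
$$\rho=\prod_{\text{layers}}(\text{fan-in})^{-1/2}\ge n^{-\Delta/2}.$$
Take the target with $W_1=(\rho/2)I$ and all other matrices equal to $I$. Its slope is $\rho/2$, so on every piece the error has slope at least $\rho/2$ in absolute value. On the longest piece, the error therefore reaches $\frac14(n+1)^{-3\Delta/2}$. This quantity must be at most $\varepsilon$, which gives the claim. ∎

## 6. Conclusion

Deleting neurons from a plain deep random ReLU network suffices to approximate any norm-bounded target, with size and running time polynomial in the target's size and in $\log(1/\varepsilon)$. The construction needs only rough control of each layer, because sign descent with exponentially decaying steps corrects the resulting errors inside the network.

Three questions remain open here. The first is to close the gap between the depth in Theorem 2 and the bound in Proposition 4. The second is whether the polynomial-time guarantee holds without biases, or with equal widths under fan-in scaling. The third is whether the polynomial overhead can be reduced enough to be useful in practice.
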